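\documentclass[1p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\vt}{\mathbf{v}}
\newcommand{\wt}{\mathbf{w}}
\newcommand{\zt}{\mathbf{z}}
\newcommand{\et}{\mathbf{e}}
\newcommand{\ft}{\mathbf{f}}
\newcommand{\nt}{\vec{n}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{Short proofs of the a priori error estimates for Deep Ritz
  approximations of the Laplace and Stokes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give short proofs of the a priori estimates of Minakowski and Richter
  for the \emph{Deep Ritz} method. Each model error is bounded by testing the
  error equation once. The generalization error follows from the inequality
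  $\cosh t\le e^{t^2/2}$ and an absorption argument, without chaining,
  contraction inequalities or local Rademacher complexities. The domain is
  Lipschitz, the right hand side is in $L^2$, and the quadrature term decays
  faster than the stated $N^{-1/2}$. An example shows that the generalization
  estimate fails for some smooth activation functions. We prove it with
  unrestricted weights for the usual activations, including both that
  Minakowski and Richter use, and with bounded weights for every activation
  whose derivative is locally Lipschitz.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The \emph{Deep Ritz} method of E and Yu~\cite{EYu} approximates the solution
of an elliptic problem by minimizing its energy over a set $V_\N$ of neural
networks. Constraints are replaced by penalty terms, and integrals by Monte
Carlo sums. Minakowski and Richter~\cite{MR} estimate the errors caused by
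these steps for the Laplace and the Stokes equations. Our aim is to prove
their estimates with as few tools as possible.

\paragraph{The a priori estimates}
Let $u$ solve $-\Delta u=f$ with zero boundary values, and let $u_\lambda$
minimize the energy with boundary penalty $\lambda$. Let $u_{\N,\ex}$ and
$u_{\N,\mc}$ be minimizers in $V_\N$ for exact integration and for Monte Carlo
integration with at least $N$ nodes per integral. The main result
of~\cite[Lemmas 1 and 3]{MR} is
\begin{align}
  \|\nabla(u-u_\lambda)\|&\le \frac{c}{\lambda}\|f\|,\label{mr:1}\\
  \|u_\lambda-u_{\N,\mc}\|_\lambda^2&\le
  C\big(\epsilon_\N^2+\mathcal{O}(N^{-\frac12}\nu)\big).\label{mr:2}
\end{align}
The first estimate assumes $H^2$-regularity of $u$ and $u_\lambda$. The second
is a statement for large $N$. In it, $\|\cdot\|_\lambda$ is the energy
norm,\footnote{The boundary term in~\cite[Lemma 3]{MR} is printed with a
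gradient. The proof there and the Stokes version of the lemma show that the
energy norm is meant.} $\epsilon_\N$ bounds the distance from $u_\lambda$ to
$V_\N$, $\nu$ is a standard normal variable, and $C$ depends on the domain, on
$\|f\|$ and on the $C^1$-norms of the two minimizers. Lemmas 4 and 5
of~\cite{MR} are the Stokes counterparts. That article also derives an a
posteriori estimator. No bound is claimed for it, and we do not discuss it.

\paragraph{Earlier proofs for the model error}
The argument for~\eqref{mr:1} in~\cite{MR} uses an adjoint problem. Its right
hand side is a vector although the equation is scalar, and with the natural
correction the argument bounds $\|u-u_\lambda\|$ in place of the gradient.
M\"uller and Zeinhofer~\cite{MZ} prove~\eqref{mr:1} on $C^{1,1}$-domains by a
Steklov expansion. The shortest proof known to us is that of Jiao et
al.~\cite[Lemma 3.3]{Jiao}, who work on smooth domains and correct $u$ by an
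$H^1$-extension of $\partial_n u$. We use their idea and add a formula for the
extension that is valid on every Lipschitz domain. For the Stokes problem the
classical energy argument for penalty methods suffices,
compare~\cite{FalkKing,Bercovier}.

\paragraph{Earlier proofs for the generalization error}
The proof of~\eqref{mr:2} in~\cite{MR} applies the Monte Carlo estimate for a
fixed integrand to $u_{\N,\mc}$. This function depends on the nodes, so a
bound that is uniform over $V_\N$ is needed. Such bounds are obtained
in~\cite{Jiao,Duan} from Rademacher complexities, contraction, covering
numbers and Dudley's entropy integral. Faster rates, with explicit dependence
on the network size, are obtained in~\cite{Lu,Xu} from peeling or local
Rademacher complexities. These results require a bounded $f$ and a uniformly
bounded network set, neither of which is assumed in~\eqref{mr:2}.

We replace this machinery by one symmetrization. It combines the second sample
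and the level sets of Vapnik and Chervonenkis, see~\cite{Vapnik}, with the
quadratic offset of Liang, Rakhlin and Sridharan~\cite{LRS}. A plain union
bound loses a logarithm against $N^{-1/2}$, which is normally removed by
chaining. Here this is unnecessary. By Morrey's inequality the offset can be
absorbed in the energy norm, even for $f\in L^2$, and this gains a power of
$N$. For large $N$ the gain also removes the architecture from the constant,
as~\eqref{mr:2} requires.

\paragraph{Outline of the article}
Section~\ref{sec:apriori} proves the four estimates, under the lemma numbers
that they have in~\cite{MR}. We need no regularity of the penalized solutions.
For the generalization error we impose a condition on the activation function
that is not stated in~\cite{MR}, but holds for all networks used there.
Section~\ref{sec:example} shows that~\eqref{mr:2} is false without some such
condition. Section~\ref{sec:conc} concludes.

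\section{A priori analysis of the network approximations}\label{sec:apriori}

\subsection{Networks and quadrature}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outer normal $\nt$.
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$, and $\langle\cdot,\cdot\rangle_{\partial\Omega}$ and
$|\cdot|_{\partial\Omega}$ for those of $L^2(\partial\Omega)$. Further,
$\|v\|_{C^1}:=\|v\|_\infty+\|\nabla v\|_\infty$, with suprema over
$\bar\Omega$.

The set $V_\N$ consists of the functions $v_\omega$ realized by a fixed feed
forward or residual architecture with activation $\sigma\in C^1(\R)$, where
the weights $\omega$ range over a set $\Theta\subset\R^P$. For the
generalization error we assume one of the following.
\begin{itemize}
\item[(A)] The function $\sigma$ is \emph{definable}: its graph is described
  by a first-order formula in real constants, $+$, $\cdot$, $<$ and $\exp$.
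  The set $\Theta$ is arbitrary, for instance $\Theta=\R^P$.
\item[(B)] The derivative $\sigma'$ is locally Lipschitz and $\Theta$ is
  bounded.
\end{itemize}
Condition (A) holds if $\sigma$ is given on finitely many intervals by
arithmetic operations, $\exp$ and $\log$. This covers the activations ELU and
$\max(x^3,0)$ of~\cite{MR}, as well as $\tanh$, the logistic function and
softplus.

For $X=\Omega$ or $X=\partial\Omega$, let $x_1,\dots,x_m$ be independent and
uniformly distributed in $X$, where $m=N^{in}$ or $m=N^{bnd}$, respectively.
We set $N:=\min\{N^{in},N^{bnd}\}$ and
\[
  I_Xg:=\int_X g,\qquad Q_Xg:=\frac{|X|}{m}\sum_{k=1}^m g(x_k).
\]

\subsection{The Laplace problem}

For $f\in L^2(\Omega)$ let $u\in H^1_0(\Omega)$ solve $-\Delta u=f$. For
$\lambda>0$ we define
\begin{gather*}
  a_\lambda(v,\phi):=(\nabla v,\nabla\phi)
  +\lambda\langle v,\phi\rangle_{\partial\Omega},\qquad
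  \|v\|_\lambda^2:=a_\lambda(v,v),\\
  E_\lambda(v):=\tfrac12\|v\|_\lambda^2-(f,v),\qquad
  E_{\lambda,\mc}(v):=Q_\Omega\big(\tfrac12|\nabla v|^2-fv\big)
  +\tfrac\lambda2Q_{\partial\Omega}(v^2).
\end{gather*}
By Friedrichs' inequality, $\|\cdot\|_\lambda$ is equivalent to the
$H^1$-norm. The minimizer $u_\lambda\in H^1(\Omega)$ of $E_\lambda$ satisfies
$a_\lambda(u_\lambda,\phi)=(f,\phi)$ for all $\phi\in H^1(\Omega)$. Expanding
the square gives
\begin{equation}\label{energy}
  \|u_\lambda-v\|_\lambda^2=2E_\lambda(v)+\|u_\lambda\|_\lambda^2
  \quad\forall v\in H^1(\Omega).
\end{equation}

\begin{lemma}[Model error]\label{lem:model}
  Let $\|u\|_{H^2(\Omega)}\le c_s\|f\|$. Then, for all $\lambda>0$,
  \[
    \|\nabla(u-u_\lambda)\|\le\frac{c\,c_s}{\lambda}\|f\|,
  \]
  with a constant $c=c(\Omega)$.
\end{lemma}
\begin{proof}
  Every bounded Lipschitz domain has a field $b\in C^\infty(\bar\Omega)^d$
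  with $b\cdot\nt\ge1$ almost everywhere on $\partial\Omega$. It is obtained
  by gluing the outward axes of the boundary charts with a partition of unity
  and rescaling, see~\cite[Lemma 1.5.1.9]{Grisvard}. Set
  \[
    \psi:=\max\big\{-|\nabla u|,\ \min\{b\cdot\nabla u,\ |\nabla u|\}\big\}.
  \]
  Modulus, maximum and minimum preserve $H^1$ and commute with the trace. In
  particular $\|\nabla\psi\|\le c\|u\|_{H^2(\Omega)}$. On $\partial\Omega$ we
  have $u=0$ and therefore\footnote{For smooth $\varphi$, the divergence
  theorem gives $\int_{\partial\Omega}(n_j\partial_iu-n_i\partial_ju)\varphi
  =\int_\Omega(\partial_iu\,\partial_j\varphi-\partial_ju\,\partial_i\varphi)$.
  The right side vanishes for $u\in H^1_0(\Omega)$ by integration by parts.}
  $\nabla u=(\partial_nu)\nt$. Thus, on the boundary,
  $|\nabla u|=|\partial_nu|$, while $b\cdot\nabla u$ has the sign of
  $\partial_nu$ and at least its modulus. Hence $\psi=\partial_nu$ on
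  $\partial\Omega$.

  By Green's formula, $e:=u-u_\lambda$ satisfies
  \[
    (\nabla e,\nabla\phi)+\langle\lambda e-\psi,\phi\rangle_{\partial\Omega}=0
    \quad\forall\phi\in H^1(\Omega).
  \]
  The choice $\phi=\lambda e-\psi$ gives
  $\lambda\|\nabla e\|^2\le(\nabla e,\nabla\psi)$, so
  $\lambda\|\nabla e\|\le\|\nabla\psi\|$.
\end{proof}

This proves~\eqref{mr:1}, and we turn to the quadrature. For a family $\G$ of
functions, let $S_\G(n)$ be the largest number of different subsets that the
level sets $\{g>t\}$, with $g\in\G$ and $t\in\R$, cut out of a set of at most
$n$ points. In the next lemma we omit the index $X$.

\begin{lemma}[Uniform Monte Carlo quadrature]\label{lem:mc}
  Let $\G=-\G$ be a countable family of bounded continuous functions on $X$.
  Let $\rho\in L^2(X)$, $0<\tau\le\frac12$ and $\kappa>0$. With probability at
  least $1-2S_\G(2m)e^{-m\tau\kappa}$, all $g\in\G$ satisfy
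  \begin{align}
    |(I-Q)(\rho g)|&\le\big(\tau(I+Q)(\rho^2)+2\kappa|X|\big)\|g\|_\infty,
    \label{mc:1}\\
    |(I-Q)g|&\le4\tau I|g|+4\kappa|X|\,\|g\|_\infty
    \qquad\text{if }\rho=1.\label{mc:2}
  \end{align}
\end{lemma}
\begin{proof}
  After division by $|X|$ we may assume $|X|=1$. Let $A$ range over the level
  sets with rational $t$, and put
  \[
    Z:=\sup_A\big[(Q-I)(\rho1_A)-\tau(Q+I)(\rho^21_A)\big].
  \]
  Take an independent copy $x_1',\dots,x_m'$ of the nodes, and write
  $a_k=(\rho1_A)(x_k)$ and $a_k'=(\rho1_A)(x_k')$. Since $I$ is the mean of
  the quadrature with nodes $x_k'$, Jensen's inequality gives
  \[
    \mathbb{E}\,e^{m\tau Z}\le\mathbb{E}\sup_A\prod_{k=1}^m
    \exp\big(\tau\xi_k(a_k-a_k')-\tau^2(a_k^2+a_k'^2)\big)
  \]
  with all $\xi_k=1$. Exchanging $x_k$ and $x_k'$ preserves the joint
  distribution, so we may instead take independent uniform signs
  $\xi_k=\pm1$. For fixed nodes, the supremum runs over at most $S_\G(2m)$
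  different products, and we bound it by their sum. The mean of each product
  over the signs is at most one, because
  \[
    \cosh\big(\tau(a-a')\big)\le e^{\tau^2(a-a')^2/2}\le e^{\tau^2(a^2+a'^2)}.
  \]
  Markov's inequality yields
  $\mathbb{P}(Z>\kappa)\le S_\G(2m)e^{-m\tau\kappa}$, and the same holds for
  $-\rho$. With the stated probability we thus have, for all $A$,
  \begin{equation}\label{mc:sets}
    |(I-Q)(\rho1_A)|\le\tau(I+Q)(\rho^21_A)+\kappa.
  \end{equation}
  This extends to all real $t$ by passing to increasing unions. For $\rho=1$
  we insert $(I+Q)1_A\le2I1_A+|(I-Q)1_A|$ and obtain
  \begin{equation}\label{mc:sets2}
    |(I-Q)1_A|\le4\tau I1_A+2\kappa.
  \end{equation}
  Finally, $g=\int_0^{\|g\|_\infty}(1_{\{g>t\}}-1_{\{-g>t\}})\dd t$, and $|g|$
  is the same integral with a plus sign. Integrating~\eqref{mc:sets}
  and~\eqref{mc:sets2} in $t$ gives~\eqref{mc:1} and~\eqref{mc:2}.
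\end{proof}

In case (B) we count the level sets directly. In case (A) we use the following
standard fact, which combines Wilkie's theorem~\cite{Wilkie}
with~\cite[Chapter 5]{vdD}. Its application to networks goes back to Macintyre
and Sontag~\cite{MS}, see also~\cite{Kratsios}.
\begin{itemize}
\item[(F)] If $Y\subset\R^k\times\R^d$ is definable in the sense of (A), then
  there is a number $D$ such that the sets $\{x:(\theta,x)\in Y\}$,
  $\theta\in\R^k$, cut at most $n^D$ subsets out of any $n\ge2$ points of
  $\R^d$.
\end{itemize}

\begin{lemma}[Generalization and approximation error]\label{lem:gen}
  Assume \textup{(A)} or \textup{(B)}, and let $f\in L^2(\Omega)$ and
  $\frac12<\gamma<\frac{d+1}{2d+1}$. With probability tending to one as
  $N\to\infty$, all $v,w\in V_\N$ satisfy
  \begin{equation}\label{gen}
    \|u_\lambda-v\|_\lambda^2\le3\|u_\lambda-w\|_\lambda^2
    +4\big(E_{\lambda,\mc}(v)-E_{\lambda,\mc}(w)\big)+cM^2N^{-\gamma},
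  \end{equation}
  where $M:=1+\|v\|_{C^1}+\|w\|_{C^1}$ and $c=c(\Omega,\lambda,\|f\|)$.
\end{lemma}
\begin{proof}
  Both sides of~\eqref{gen} are continuous in $v$ and $w$ with respect to the
  norm of the separable space $C^1(\bar\Omega)$. We may therefore replace
  $V_\N$ by a countable dense subset. Let $\G=-\G$ consist of the functions
  \[
    g_1=|\nabla v|^2-|\nabla w|^2,\qquad g_2=v^2-w^2,\qquad h=v-w,
    \qquad v,w\in V_\N.
  \]
  The quadrature error $R:=E_\lambda-E_{\lambda,\mc}$ satisfies
  \begin{equation}\label{split}
    R(v)-R(w)=\tfrac12(I_\Omega-Q_\Omega)g_1
    +\tfrac\lambda2(I_{\partial\Omega}-Q_{\partial\Omega})g_2
    -(I_\Omega-Q_\Omega)(fh).
  \end{equation}

  \emph{Quadrature.} Assume (A) first. Derivatives and compositions of
  definable functions are definable, so $g_1$, $g_2$ and $h$ are definable
  functions of $x$ and of the weights of $v$ and $w$. By (F) there is a $D$,
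  independent of $N\ge 2$, with
  \begin{equation}\label{count}
    S_\G(n)\le n^D\quad\forall n\ge N.
  \end{equation}
  Put $s:=N^{-\gamma/(d+1)}$ and let $N$ be so large that $s\le\frac12$. We
  apply Lemma~\ref{lem:mc} to $(X,\rho)=(\Omega,1)$, $(\partial\Omega,1)$ and
  $(\Omega,f)$, with
  \[
    \tau=m^{-\gamma d/(d+1)}\le s^d,\qquad\kappa=m^{-\gamma}\le s^{d+1}.
  \]
  Each failure probability is at most $2(2m)^D\exp(-m^\beta)$, where
  $\beta=1-\gamma\frac{2d+1}{d+1}>0$, and so tends to zero. By the law of
  large numbers, also $Q_\Omega(f^2)\le\|f\|^2+1$ with probability tending to
  one. We work on the intersection of these four events. Since
  \begin{equation}\label{pointwise}
    |g_1|\le M|\nabla h|\le M^2,\qquad|g_2|\le M|h|\le M^2,
  \end{equation}
  inserting~\eqref{mc:1} and~\eqref{mc:2} into~\eqref{split} gives
  \begin{equation}\label{R}
    |R(v)-R(w)|\le cM^2\big(s^dy+s^{d+1}\big),\qquad
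    y:=\frac{\|h\|_\lambda+\|h\|_\infty}{M}.
  \end{equation}

  \emph{Absorption.} By Morrey's inequality and $\|h\|_{C^1}\le M$,
  \[
    \|h\|_\infty^{d+1}\le c\int_\Omega\big(|h|^{d+1}+|\nabla h|^{d+1}\big)\dd x
    \le cM^{d-1}\|h\|_\lambda^2.
  \]
  Together with $\|h\|_\lambda\le cM$, this shows
  $M^2y^{d+1}\le c\|h\|_\lambda^2$. Young's inequality
  $s^dy\le\delta y^{d+1}+c_\delta s^{d+1}$ with small $\delta$ now
  turns~\eqref{R} into
  \begin{align*}
    2|R(v)-R(w)|&\le\tfrac14\|h\|_\lambda^2+cM^2N^{-\gamma}\\
    &\le\tfrac12\|u_\lambda-v\|_\lambda^2+\tfrac12\|u_\lambda-w\|_\lambda^2
    +cM^2N^{-\gamma}.
  \end{align*}
  Estimate~\eqref{gen} follows, because by~\eqref{energy}
  \[
    \|u_\lambda-v\|_\lambda^2=\|u_\lambda-w\|_\lambda^2
    +2\big(E_{\lambda,\mc}(v)-E_{\lambda,\mc}(w)\big)+2\big(R(v)-R(w)\big).
  \]

  \emph{Case} (B). The map $\omega\mapsto v_\omega\in C^1(\bar\Omega)$ is
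  Lipschitz on the bounded set $\Theta$. Hence there are $K\le c_\N N^P$
  elements of $V_\N$ that approximate every other element to within $1/N$ in
  $C^1$. The level sets of one function cut at most $n+1$ subsets out of $n$
  points. For these $K$ networks we thus have $S_\G(n)\le3K^2(n+1)$, which
  gives~\eqref{count}, and the argument above applies to them. Replacing
  arbitrary $v$ and $w$ by their approximations at most doubles $M$, and it
  changes $E_\lambda$ and $E_{\lambda,\mc}$ by at most $cM/N$.
  By~\eqref{energy}, these changes are covered by the last term
  of~\eqref{gen}.
\end{proof}

To obtain~\eqref{mr:2}, take $v=u_{\N,\mc}$ and $w=u_{\N,\ex}$. The middle
term in~\eqref{gen} is then nonpositive, and
$\|u_\lambda-u_{\N,\ex}\|_\lambda\le\epsilon_\N$ by~\eqref{energy}. Since
$\gamma>\frac12$, for every $t>0$ the estimate
\begin{equation}\label{final}
  \|u_\lambda-u_{\N,\mc}\|_\lambda^2\le3\epsilon_\N^2
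  +\big(1+\|u_{\N,\mc}\|_{C^1}+\|u_{\N,\ex}\|_{C^1}\big)^2\,t\,N^{-\frac12}
\end{equation}
fails with a probability that tends to zero. The normal variable
in~\eqref{mr:2} would allow the limit $\mathbb{P}(|\nu|>t)$.
Hence~\eqref{final} implies~\eqref{mr:2}, with a constant that depends on the
two $C^1$-norms only. The architecture, $\lambda$, $f$ and $\Omega$ determine
how large $N$ has to be. Lemma~\ref{lem:gen} itself does not require that
minimizers exist, and for an inexactly trained network $v$ its middle term
accounts for the optimization error.

\subsection{The Stokes equations}

Let $d\ge2$; the case treated in~\cite{MR} is $d=2$. For
$\ft\in L^2(\Omega)^d$ let $\vt\in H^1_0(\Omega)^d$ and $p$ solve
$-\Delta\vt+\nabla p=\ft$ and $\div\vt=0$. For $\lambda,\alpha>0$ we define
\[
  A_{\lambda,\alpha}(\zt,\phi):=(\nabla\zt,\nabla\phi)
  +\alpha(\div\zt,\div\phi)+\lambda\langle\zt,\phi\rangle_{\partial\Omega},
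  \qquad\|\zt\|_{\lambda,\alpha}^2:=A_{\lambda,\alpha}(\zt,\zt).
\]
Let $\vt_{\lambda,\alpha}\in H^1(\Omega)^d$ minimize
$E_{\lambda,\alpha}(\zt):=\frac12\|\zt\|_{\lambda,\alpha}^2-(\ft,\zt)$. The
loss $E_{\lambda,\alpha,\mc}$ arises by replacing the integrals with
$Q_\Omega$ and $Q_{\partial\Omega}$. The network set $W_\N$ is $V_\N^d$ or,
more generally, comes from an architecture with $d$ outputs.

\begin{lemma}[Model error, Stokes]\label{lem:stokes}
  Let $\|\vt\|_{H^2(\Omega)}+\|p\|_{H^1(\Omega)}\le c_s\|\ft\|$. Then, for all
  $\lambda,\alpha>0$,
  \[
    \|\nabla(\vt-\vt_{\lambda,\alpha})\|
    \le\|\vt-\vt_{\lambda,\alpha}\|_{\lambda,\alpha}
    \le\frac{c\,c_s}{\min\{\sqrt\lambda,\sqrt\alpha\}}\|\ft\|,
  \]
  with a constant $c=c(\Omega)$.
\end{lemma}
\begin{proof}
  Let $\et:=\vt-\vt_{\lambda,\alpha}$. We have
  $A_{\lambda,\alpha}(\vt_{\lambda,\alpha},\et)=(\ft,\et)$ and
  $A_{\lambda,\alpha}(\vt,\et)=(\nabla\vt,\nabla\et)$. Green's formula and the
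  Cauchy--Schwarz inequality give
  \begin{align*}
    \|\et\|_{\lambda,\alpha}^2
    &=(p,\div\et)+\langle\partial_n\vt-p\nt,\et\rangle_{\partial\Omega}\\
    &\le\big(\alpha^{-1}\|p\|^2
    +\lambda^{-1}|\partial_n\vt-p\nt|_{\partial\Omega}^2\big)^{\frac12}
    \|\et\|_{\lambda,\alpha}.
  \end{align*}
  The trace inequality completes the proof.
\end{proof}

\begin{lemma}[Generalization and approximation error, Stokes]
  Assume \textup{(A)} or \textup{(B)}, and let $\ft\in L^2(\Omega)^d$ and
  $\frac12<\gamma<\frac{d+1}{2d+1}$. With probability tending to one as
  $N\to\infty$, all $\zt,\wt\in W_\N$ satisfy
  \[
    \|\vt_{\lambda,\alpha}-\zt\|_{\lambda,\alpha}^2
    \le3\|\vt_{\lambda,\alpha}-\wt\|_{\lambda,\alpha}^2
    +4\big(E_{\lambda,\alpha,\mc}(\zt)-E_{\lambda,\alpha,\mc}(\wt)\big)
    +cM^2N^{-\gamma},
  \]
  where $M:=1+\|\zt\|_{C^1}+\|\wt\|_{C^1}$ and
  $c=c(\Omega,\lambda,\alpha,\|\ft\|)$.
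\end{lemma}
\begin{proof}
  In the proof of Lemma~\ref{lem:gen}, let $\G$ consist of the components
  $h_i$ of $h=\zt-\wt$ and of
  \[
    g_1=|\nabla\zt|^2-|\nabla\wt|^2+\alpha\big((\div\zt)^2-(\div\wt)^2\big),
    \qquad g_2=|\zt|^2-|\wt|^2.
  \]
  The count~\eqref{count} holds for the same reasons, and the bounds on $g_1$
  in~\eqref{pointwise} acquire a factor $1+d\alpha$. In~\eqref{split}, $fh$
  becomes $\sum_if_ih_i$, so we apply Lemma~\ref{lem:mc} and the law of large
  numbers to each $\rho=f_i$. This gives~\eqref{R} with the norm
  $\|\cdot\|_{\lambda,\alpha}$. The remaining steps use only the
  identity~\eqref{energy} and the equivalence of the energy norm with the
  $H^1$-norm, and both hold here.
\end{proof}

Inserting the two minimizers gives the analogue of~\eqref{final}, and
hence~\cite[Lemma 5]{MR}.

\section{An example on the role of the activation function}\label{sec:example}

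Estimate~\eqref{mr:2} does not hold for every network set of class $C^1$, even
if all constants may depend on the set. Minimizers that the quadrature cannot
see are a known phenomenon, see Langer~\cite[Example 3.2]{Langer}. To produce
them with bounded $C^1$-norm in one architecture for all $N$, we store them in
the activation function, a device taken from Maiorov and Pinkus~\cite{MP}.

Let $\Omega=(0,1)$ and $f=0$, so that $u_\lambda=0$ and
$E_{\lambda,\mc}\ge0$. Fix $0\ne\chi\in C_c^\infty(0,1)$. For $m\ge1$ and a
set $J\subset\{0,\dots,2m-1\}$ with $m$ elements, the function
\[
  \phi_{m,J}(x):=\frac1{2m}\sum_{i\in J}\chi(2mx-i)
\]
satisfies $\|\phi_{m,J}\|_{C^1}\le\|\chi\|_{C^1}$ and
$\|\phi_{m,J}\|_\lambda^2=\frac12\|\chi'\|^2$. Enumerate these functions as
$\phi_1,\phi_2,\dots$ and put
$\sigma(x):=\sum_j\phi_j(x-j)$, so that $\sigma\in C^\infty(\R)$. The set of
networks $\omega_1\sigma(\omega_2x+\omega_3)+\omega_4$ with one neuron
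contains $0$ and every $\phi_j=\sigma(\cdot+j)|_\Omega$. Thus $u_{\N,\ex}=0$,
and every $\epsilon_\N>0$ is admissible.

For any $m=N^{in}$ interior nodes, at least $m$ of the $2m$ open cells
$(\frac i{2m},\frac{i+1}{2m})$ contain no node. If $J$ indexes $m$ such cells,
then $E_{\lambda,\mc}(\phi_{m,J})=0$. So $\phi_{m,J}$ is a minimizer with
bounded $C^1$-norm, and its squared error is $\frac12\|\chi'\|^2$ for every
$N$. This contradicts~\eqref{mr:2}. The zero function is a minimizer as well,
but neither the statement nor the proof in~\cite{MR} selects among minimizers.

\section{Conclusion}\label{sec:conc}

The two model error estimates of~\cite{MR} each follow from a single test
function, on any Lipschitz domain and without regularity of the penalized
solution. The two generalization estimates follow from one exponential moment
bound and an absorption argument. They cannot hold for arbitrary
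differentiable activations. Under (A) or (B) they hold with the stated
dependence of the constants, and with a quadrature term that is $o(N^{-1/2})$
in probability. As in~\cite{MR}, they concern a fixed architecture and large
$N$. We have not tried to optimize the exponent $\gamma$.

\end{document}
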